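# Identifying Directed Graphs from One or Two Diffusion Processes with an Unknown Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**—A common approach to topology inference models nodal signals as outputs of an unknown graph filter and returns the sparsest graph that explains their covariances. We prove that this principle identifies directed graphs, up to an unavoidable affine change of the graph-shift operator. Our results concern exact covariances and strongly connected digraphs with generic edge weights and self-weights. The main theorem is that *one process excited by white noise* suffices for every such digraph with $N$ nodes and in- and out-degrees at most $\Delta$, provided $N\ge 30(\Delta+1)^2$. This holds for almost every filter of order $N$ and for the heat kernel, while competing explanations may use any filter and any digraph with no more edges. The proof uses a second theorem, which needs no degree bound: unless the nodes split into two groups that are completely linked in both directions, the true shift is the unique sparsest nonscalar matrix commuting with it. For this larger class of digraphs, two processes with generic known input covariances identify the shift under any filter whose squared frequency responses are distinct and nonzero. One process cannot do so for the densest members of the class.

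## I. Introduction

Signals measured on a network often result from repeated local interactions. Graph signal processing describes such a signal as $y=h(S)x$, where the graph-shift operator (GSO) $S$ records the direct interactions, the polynomial $h$ describes their propagation, and $x$ is an unobserved excitation. In topology inference both $S$ and $h$ are unknown.

For undirected graphs and white excitations, the output covariance has the eigenvectors of $S$, and only the eigenvalues remain to be found [2], [3]. For directed graphs (digraphs), the covariance $h(S)h(S)^\top$ determines the filter only up to an orthogonal factor, which hides the eigenvectors. Shafipour, Buciulea, Segarra, Marques and Mateos [1] therefore observe several processes with different, known input covariances. They prove that four suitably structured processes determine the filter, and they estimate the digraph by the sparsest admissible matrix commuting with it.

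### A. The Sparsest Explanation of a Diffused Signal

Two questions underlie this approach. The first is whether the sparsest commuting matrix is the true shift. Every polynomial in $S$ commutes with the filter, and its $N$ coefficients can be spent on cancelling entries. The second is whether several processes with known, diverse inputs are needed at all. They are needed to identify an unstructured filter, but a filter on a sparse digraph has far fewer parameters than a covariance matrix has entries.

We answer both questions under deterministic conditions on the topology. No random graph model, acyclicity or weak coupling is assumed.

### B. Paper Outline and Contributions

Section II states the problem. Throughout, covariances are exact, the digraph is strongly connected, and its edge weights and self-weights are generic.

- In Section III we prove that the shift is the unique sparsest nonscalar matrix commuting with it, up to an affine change, whenever the digraph is not a *join* (Theorem 1). This covers all out-degrees below $N/2$, and all digraphs without reciprocated edges.
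- In Section IV we show that two generic processes identify each of these digraphs, under any filter with distinct nonzero squared frequency responses (Theorem 2). For the class as a whole, two is the minimum. Theorems 1 and 2 also hold for directed Laplacians.
- In Section V we prove the main result. One white-noise process identifies the digraph and the filter if $N\ge30(\Delta+1)^2$, where $\Delta$ bounds the in- and out-degrees (Theorem 3). The filter may be almost any filter of order $N$, or any fixed entire function of the shift that is not a polynomial.

Section VI discusses limitations. The longer proofs are in the Appendix.

### C. Relation to Prior Work

The closest work is [1], whose identifiability theorem concerns the filter and not the digraph. For undirected graphs, [2] gives rank and dual-certificate conditions to be checked on a given eigenbasis. De Castro, Espinasse and Rochet [4] give graph conditions under which a generic symmetric matrix with zero diagonal is determined by its eigenspaces. Barsotti *et al.* [5] study commuting Markov matrices when a set of zeros is known, and leave open the recovery of a minimal support when it is not.

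Graphical conditions for directed identifiability from one covariance have mainly been obtained when the dynamics have a known form. Examples are structural equation models with equal error variances, acyclic [6] or cyclic [7], and continuous Lyapunov models [8]. Covariance matching for structural equation models is developed in [9]. Here a competing explanation may use any polynomial filter.

Several of our tools are borrowed. The reduction of two processes to $2^N$ candidate filters is [1, Lemma 1]. Comparing tangent spaces at two preimages of a generic point is the method of Connelly [10] in rigidity theory, extended to unknown graphs in [11]. Growing a matrix one weakly attached node at a time resembles the nested-subgraph condition of [4]. Node elimination by a Schur complement is Kron reduction [12].

**Notational conventions.** The vector $e_i$ is the $i$th coordinate vector, and $\circ$ is the entrywise product. A *scalar* matrix is a multiple of $I$. We write $\|X\|_0$ for the number of nonzero *off-diagonal* entries of $X$. Proofs are carried out over $\mathbb C$, where $(\cdot)^\top$ involves no conjugation.

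## II. Preliminaries and Problem Statement

### A. Shifts, Filters and Observations

Let $G$ be a digraph on $N\ge3$ nodes. Its edge set $E$ consists of ordered pairs of distinct nodes, and $\bar E$ denotes the remaining such pairs. The shifts on $G$ form the space
$$\mathcal M(G)=\{S:\ S_{ij}=0\text{ for all }(i,j)\in\bar E\}.$$
The diagonal entries, or self-weights, are unrestricted. In particular, $\mathcal M(G)$ contains the directed Laplacians $\operatorname{diag}(A\mathbf 1)-A$ of the weighted adjacency matrices $A$ of $G$.

We call $G$ a *join* if its nodes split into two nonempty sets such that all edges between them are present in both directions. Let $\bar G$ be the undirected graph linking $i$ and $j$ when $(i,j)$ or $(j,i)$ lies in $\bar E$. Then $G$ is not a join exactly when $\bar G$ is connected.

A filter of order $N$ is $H=h(S)=\sum_{l=0}^{N-1}h_lS^l$. By the Cayley–Hamilton theorem, every polynomial in $S$ has this form. We observe $M$ covariance matrices
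$$C_{y,m}=HC_{x,m}H^\top,\qquad m=1,\dots,M. \tag{1}$$
For a white input we take $C_x=I$, since an unknown noise power is absorbed by $h$.

### B. Generic Weights

A tuple of numbers is *generic* if it is algebraically independent over $\mathbb Q$. Lebesgue-almost every real tuple is generic. A shift is generic if its $|E|+N$ free entries are.

When $S$ has distinct eigenvalues $\lambda_1,\dots,\lambda_N$, let $V=[v_1,\dots,v_N]$ hold its eigenvectors, and let $w_a^\top$ be the rows of $V^{-1}$. The matrices commuting with $S$ are the linear combinations of the projectors $P_a=v_aw_a^\top$.

**Lemma 1.** *Let $G$ be strongly connected, let $S\in\mathcal M(G)$ be generic, and let $\mathbb K$ be the field generated by its entries. Then the eigenvalues of $S$ are distinct, and their Galois group over $\mathbb K$ is the full symmetric group. Moreover:*

*i) every minor of $V$ and of $V^{-1}$ is nonzero; and*

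*ii) every nonscalar matrix over $\mathbb K$ that commutes with $S$ has distinct eigenvalues.*

*Proof.* See Appendix A.

We scale the eigenvectors so that the Galois group permutes the triples $(\lambda_a,v_a,w_a)$. An algebraic statement over $\mathbb K$ about these triples then remains true when the indices are permuted. We invoke this fact with the words *by symmetry*.

### C. Problem Statement

The shifts $S$ and $\alpha S+\beta I$, with $\alpha\neq0$, have the same edges and generate the same filters. Also, (1) does not depend on the sign of $H$. We ask whether these are the only ambiguities among all pairs $(S',h')$ that reproduce (1) and satisfy $\|S'\|_0\le|E|$. Nothing else is assumed about the support, weights or degrees of $S'$.

## III. Digraph Identification from the Filter

If $h$ is injective on the spectrum of $S$, then $H$ and $S$ commute with the same matrices. For a set $F$ of off-diagonal positions, define
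$$K(S,F)=\{X:\ XS=SX,\ X_e=0\text{ for all }e\in F\}.$$
Let $\kappa(S,F)\ge1$ be its dimension, and let $\kappa(G,F)$ be the minimum of $\kappa(S,F)$ over $\mathcal M(G)$. The minimum is attained outside a proper algebraic subset defined over $\mathbb Q$, hence at every generic shift.

Write $G\preceq G'$ if $\kappa(G,\bar E')\ge2$. This says that a generic shift on $G$ commutes with a nonscalar shift on $G'$. It holds when $E\subseteq E'$, but also in other cases: a quadratic polynomial in $S$ can cancel any chosen edge. The key fact is that such an exchange cannot work in both directions.

**Proposition 1.** *Let $G$ be strongly connected and not a join. If $G\preceq G'$ and $G'\preceq G$, then $G'=G$. Furthermore, $\kappa(G,\bar E)=2$.*

*Proof.* See Appendix B.

**Theorem 1.** *Let $G$ be strongly connected and not a join. The following holds for every generic $S\in\mathcal M(G)$, and for the Laplacian $S$ of almost every positive weighting of $G$. The eigenvalues of $S$ are distinct, and*
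$$XS=SX,\quad \|X\|_0\le|E|\quad\Longrightarrow\quad X\in\operatorname{span}(I,S).$$

*Proof.* See Appendix C.

The condition on joins cannot be dropped, even for sparse digraphs. Let $G$ be the bidirected star with hub $1$. Solving $(S-S_{22}I)x=y$ shows that $(S-S_{22}I)^{-1}$ is supported on the star with hub $2$, so the hub is not identifiable. The diagonal matters too: the zero-diagonal adjacency matrix of a directed cycle is exactly as sparse as its square.

## IV. Identification from Two Processes

Two generic processes leave $2^N$ candidate filters. We show that only $\pm H$ commute with a nonscalar matrix as sparse as $S$.

**Theorem 2.** *Let $G$ and a real shift $S$ be as in Theorem 1. Let $H=h(S)$ be any real filter for which $h(\lambda_1)^2,\dots,h(\lambda_N)^2$ are distinct and nonzero. Then the following holds for almost every pair of positive definite input covariances. If a real pair $(S',h')$ with $\|S'\|_0\le|E|$ reproduces $C_{y,1}$ and $C_{y,2}$, then $h'(S')=\pm H$ and $S'=\alpha S+\beta I$ with $\alpha\ne0$.*

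*Proof.* See Appendix D.

The number two cannot be lowered for this class. Fix $h$ and $C_x$, and suppose $|E|+N>N(N+1)/2+2$. Near almost every real $S$, the map $S\mapsto h(S)C_xh(S)^\top$ has constant rank and fibers of dimension at least three. Such a fiber is not contained in $\operatorname{span}(I,S)$. For $N\ge4$, the complete digraph minus a directed Hamiltonian path satisfies this inequality, is strongly connected, and is not a join.

## V. Identification from One White Process

A single covariance leaves a continuum of candidate filters $HQ$, with $Q$ orthogonal. On sparse digraphs this whole ambiguity disappears.

**Theorem 3.** *Let $G$ be strongly connected, with in- and out-degrees at most $\Delta$ and $N\ge30(\Delta+1)^2$. Let the entries of $S\in\mathcal M(G)$ and the coefficients $h_0,\dots,h_{N-1}$ be jointly generic. If a matrix $S'$ with $\|S'\|_0\le|E|$ and a polynomial $h'$ satisfy*
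$$h'(S')\,h'(S')^\top=h(S)\,h(S)^\top,$$
*then $h'(S')=\pm h(S)$ and $S'=\alpha S+\beta I$ with $\alpha\neq0$.*

The proof does not examine the competing digraphs one by one. They all share a symmetry, namely rescaling a single node. This symmetry turns any second explanation into a tangent vector of rank at most two for the true covariance model, and the next proposition excludes such vectors. Let $\mathcal W$ be $H^{-1}$ times the image of the differential of $(S,h)\mapsto h(S)$, and put $n_0=|E|+2N-2$.

**Proposition 2.** *Under the hypotheses of Theorem 3:*

*i) $\dim\mathcal W=n_0$;*

*ii) if $X\in\mathcal W$ and $\operatorname{rank}[X+X^\top,\ e_i]\le2$ for some $i$, then $X=0$; and*

*iii) if $Q$ is diagonal with entries $\pm1$ and $QH\in\mathcal W$, then $Q=\pm I$.*

*Proof.* See Appendix E.

*Proof of Theorem 3.* Let $\mathcal H_G$ and $\mathcal V_G$ be the Zariski closures of the sets of filters $H$ and of matrices $HH^\top$ arising from $G$. They are irreducible and defined over $\mathbb Q$. Their dimensions are at most $|E|+2N-2$, because $S$ and $\alpha S+\beta I$ generate the same filters. This bound holds for every digraph.

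We use standard facts about polynomial maps over $\mathbb Q$. The image of a generic point is a smooth point of the closure of the image, and it lies in no proper subvariety defined over $\mathbb Q$. The differential at a generic point maps onto the tangent space. So the tangent spaces at $H=h(S)$ and at $\Sigma=HH^\top$ are
$$H\mathcal W\qquad\text{and}\qquad\{H(X+X^\top)H^\top:\ X\in\mathcal W\}. \tag{2}$$
Both have dimension $n_0$, by parts i) and ii) of Proposition 2.

Let $G'$ be the digraph of $S'$, and put $H'=h'(S')$ and $Q=H^{-1}H'$. Since $\Sigma\in\mathcal V_{G'}$, we have $\mathcal V_G\subseteq\mathcal V_{G'}$. The dimension bound forces equality.

Conjugating $S'$ by $\exp(te_ie_i^\top)$ keeps it in $\mathcal M(G')$. Differentiating the resulting covariance at $t=0$ shows that
$$e_ie_i^\top\Sigma+\Sigma e_ie_i^\top-2H'e_ie_i^\top H'^\top$$
is tangent to $\mathcal V_G$ at $\Sigma$. The same holds with $H$ in place of $H'$. Subtracting and using (2), we find $X\in\mathcal W$ with
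$$X+X^\top=e_ie_i^\top-(Qe_i)(Qe_i)^\top.$$
Part ii) gives $X=0$, so $Qe_i=\pm e_i$ for every $i$.

Thus $Q$ is a diagonal sign matrix, and in particular it is rational. From $HQ\in\mathcal H_{G'}$ and the dimension bound we obtain $\mathcal H_GQ=\mathcal H_{G'}$. The line $H'+tH'^2$ lies in $\mathcal H_{G'}$, so the line $H+tHQH$ lies in $\mathcal H_G$. Hence $QH\in\mathcal W$, and part iii) gives $H'=\pm H$.

Finally, $H$ has distinct eigenvalues. So $S'$ is nonscalar and commutes with $S$. A join has a node of out-degree at least $N/2$, so $G$ is not a join and Theorem 1 applies. ∎

**Corollary 1.** *Let $G$ be as in Theorem 3, and let $f$ be an entire function that is not a polynomial, such as $f(z)=e^{-z}$. For almost every real $S\in\mathcal M(G)$, the conclusion of Theorem 3 holds with $f(S)$ in place of $h(S)$.*

*Proof.* Write $f(S)=\sum_{l<N}h_l(S)S^l$ by dividing $f$ by the characteristic polynomial. The functions $h_l$ are entire in $S$. Near a diagonal matrix with distinct entries, the eigenvalues and the edge weights are local coordinates, and they are algebraic functions of $S$.

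Since $f$ is transcendental over $\mathbb C(z)$, the functions $f(\lambda_1),\dots,f(\lambda_N)$ are algebraically independent over the field of algebraic functions of these coordinates. By Lagrange interpolation, so are the $h_l$. Each nonzero rational polynomial in $(S,h_0(S),\dots,h_{N-1}(S))$ is therefore a nonzero entire function of $S$, and its real zero set is null. There are countably many such polynomials, so the tuple is generic for almost every $S$. ∎

## VI. Conclusions, Limitations, and Future Work

For strongly connected digraphs with generic weights and self-weights, the sparsest explanation of a diffusion is the true one under simple topological conditions. Two generic processes suffice if the digraph is not a join and the squared frequency responses are distinct and nonzero. One white process suffices if $N\ge30(\Delta+1)^2$ and the filter is generic, or entire and not a polynomial.

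These are identifiability results. We give no sample complexity bound and no efficient algorithm. Zero-diagonal adjacency matrices, the running example of [1], are not covered, and the directed cycle shows that they need further hypotheses. Theorem 3 does not cover Laplacians, rational filters, or filters of order below $N$. We have not optimized its degree bound, and parameter counting leaves room for degrees proportional to $N$.

## Appendix

### A. Proof of Lemma 1

The eigenvalues are distinct because $\mathcal M(G)$ contains all diagonal matrices. The Galois group contains the monodromy group of the eigenvalues over $\mathcal M(G)$, so it suffices to compute the latter.

Start at a generic diagonal matrix $\operatorname{diag}(d_1,\dots,d_N)$, and let $C$ be a directed cycle. Raise the weights of all but one of its edges to $1$, which moves no eigenvalue. Give the last edge weight $t$. The characteristic polynomial becomes
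$$(p(z)-t)\prod_{i\notin C}(z-d_i),\qquad p(z)=\prod_{i\in C}(z-d_i).$$
The critical points of $p$ are simple and have distinct values. The monodromy in $t$ is therefore transitive on $C$ and generated by transpositions, so it is the symmetric group of $C$ (a classical argument, see [13, §4.4]). Every edge lies on a cycle. We thus obtain the transposition of the ends of every edge, and these generate the symmetric group.

For i), any set of rows of $V$ has a nonzero maximal minor, and by symmetry all its maximal minors are nonzero. The same applies to sets of columns of $V^{-1}$. For ii), the matrix is $g(S)$ with $g\in\mathbb K[z]$. If two of the values $g(\lambda_a)$ agree, then all agree by symmetry, and the matrix is scalar. ∎

### B. Proof of Proposition 1

In this subsection digraphs may have any number of nodes. When $S$ has distinct eigenvalues,
$$\kappa(S,F)=N-\operatorname{rank}\big[(P_a)_e\big]_{e\in F,\ a\le N}. \tag{3}$$
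We write $F-v$ for the pairs of $F$ that do not involve the node $v$.

**Lemma 2.** *Let $G$ be any digraph, and let $F$ contain a pair $e$ involving $v$.*

*a) If $G$ has a path from the first node of $e$ to the second, then $\kappa(G,F)\le\kappa(G-v,F-v)$.*

*b) If $e$ is an edge of $G$, then $\kappa(G,F)\le\kappa(S_0+bc^\top,F-v)$ for all $S_0\in\mathcal M(G-v)$, all $b$ supported on the in-neighbors of $v$, and all $c$ supported on its out-neighbors.*

*Proof.* By transposition we may take $e=(v,j)$, and we order $v$ last. In each part we find a shift on $G$ whose rank in (3) exceeds that of the smaller problem.

a) Choose a real $S_0$ with positive edge weights and distinct eigenvalues that attains $\kappa(G-v,F-v)$. Let $b$ and $c$ be the indicator vectors of the in- and out-neighbors of $v$. For a large $d>0$, consider
$$\begin{pmatrix}S_0&\epsilon b\\ \epsilon c^\top&d\end{pmatrix}.$$
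Its projectors are analytic at $\epsilon=0$. The rows of (3) indexed by $F-v$ tend to those of $S_0$, with a zero in the column of the eigenvalue near $d$. The row indexed by $e$, divided by $\epsilon$, also converges. Its limit in that column is $[c^\top(dI-S_0)^{-1}]_j$, which is positive because a path leads from $v$ to $j$. So the rank increases for small $\epsilon\neq0$.

b) The right side is smallest at generic $S_0,b,c$. We may therefore assume that $S_1=S_0+bc^\top$ has distinct eigenvalues and that $c_j\ne0$. Consider
$$\begin{pmatrix}S_0&b/\epsilon\\ c^\top/\epsilon&-1/\epsilon^2\end{pmatrix}.$$
The upper left and lower left blocks of its resolvent are
$$R_\epsilon(z)=\Big(zI-S_0-\frac{bc^\top}{1+\epsilon^2z}\Big)^{-1}\quad\text{and}\quad\frac{\epsilon\,c^\top R_\epsilon(z)}{1+\epsilon^2z}.$$
As $\epsilon\to0$, exactly $N-1$ eigenvalues tend to those of $S_1$. The upper left blocks of their projectors tend to the projectors $P_a(S_1)$. Their $(v,j)$ entries, divided by $\epsilon$, tend to $[c^\top P_a(S_1)]_j$.

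All $N$ projectors sum to $I$. So for the last projector the upper left block tends to zero, and the rescaled $(v,j)$ entry tends to $-c_j\neq0$. The rank again increases. ∎

**Lemma 3.** *Let $A\ge0$ be an adjacency matrix of a strongly connected digraph, and let $G'$, on the same nodes, not be strongly connected. Then $\kappa(D+\epsilon A,\bar E')=1$ for some diagonal $D$ and some $\epsilon>0$.*

*Proof.* Take $D=\operatorname{diag}(d_1,\dots,d_N)$ with distinct entries and $\epsilon$ small, and label the eigenvalues by nodes. For a node set $B$ let $P_B=\sum_{a\in B}P_a$. Let $i\in B$ and $j\notin B$. Expanding the resolvent, the coefficient of $\epsilon^{\operatorname{dist}(i,j)}$ in $(P_B)_{ij}$ is
$$\sum_\pi A_\pi\sum_{a\in\pi\cap B}\ \prod_{l\in\pi\setminus\{a\}}(d_a-d_l)^{-1}.$$
Here $\pi$ runs over the shortest paths from $i$ to $j$, and $A_\pi>0$ is the product of the weights on $\pi$.

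Multiply by $d_i-d_j$ and let $d_j\to d_i$. The limit is $\sum_\pi A_\pi\prod_{l\in\pi\setminus\{i,j\}}(d_i-d_l)^{-1}$, which is positive when $d_i$ is large. So the coefficient is a nonzero rational function of $D$. The case $i\notin B$, $j\in B$ follows by complementing $B$. We can thus fix $D$ and $\epsilon$ so that $(P_B)_{ij}\ne0$ whenever $B$ contains exactly one of $i$ and $j$.

There is a partition of the nodes into nonempty sets $Y_1,Y_2$ with $Y_1\times Y_2\subseteq\bar E'$. Suppose a nonscalar commuting matrix vanishes on this block. Then so does every polynomial in it, including some $P_B$ with $B$ nonempty and proper. But such a $B$ separates some node of $Y_1$ from some node of $Y_2$, a contradiction. ∎

We record three consequences.

**(F1)** If $G$ is strongly connected and $G\preceq G'$, then $G'$ is strongly connected. This follows from Lemma 3.

**(F2)** Order the nodes as $u_1,\dots,u_N$. Suppose that for every $m>s$ the set $\{u_1,\dots,u_m\}$ induces a strongly connected subgraph of $G$, and $F$ has a pair between $u_m$ and an earlier node. Then $\kappa(G,F)\le s$. This follows by repeating Lemma 2a.

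**(F3)** If $G\preceq G'$ and $\kappa(G,\bar E\cap\bar E')\le2$, then $E\subseteq E'$. Indeed, for generic $S$ the space $K(S,\bar E')$ has dimension at least two and lies in $K(S,\bar E\cap\bar E')=\operatorname{span}(I,S)$. So it contains $S$.

The second assertion of Proposition 1 follows from the first. If $\kappa(G,\bar E)\ge3$, then $G\preceq G-e\preceq G$ for any edge $e$, which the first assertion forbids.

We prove the first assertion by induction on $N$. There is nothing to prove for $N\le2$, since the only strongly connected digraph on two nodes is a join. Suppose $N\ge3$ and $G\ne G'$. Call a node *marked* if it belongs to a pair of the symmetric difference $E\triangle E'$.

*Step 1 (The hypotheses are symmetric).* By (F1), $G'$ is strongly connected. Suppose it is a join. Since $\bar G$ is connected, it has an edge $u_1u_2$ between the two sides. Order the other nodes so that each has an earlier neighbor in $\bar G$. Then (F2) gives $\kappa(G',\bar E)=1$, a contradiction. So $G'$ is not a join.

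In particular, every node belongs to a pair of $\bar E$ and to a pair of $\bar E'$. Lemma 2a now gives
$$G-v\preceq G'-v\preceq G-v\qquad\text{for every node }v. \tag{4}$$

*Step 2 (If $v$ is marked, then $G-v$ and $G'-v$ are strongly connected).* By Step 1 we may assume that $v$ belongs to an edge of $E'\setminus E$. Let $A_0$ be the $0/1$ adjacency matrix of $G'-v$, and let $b,c$ indicate the in- and out-neighbors of $v$ in $G'$. The off-diagonal part $A$ of $A_0+bc^\top$ has a strongly connected digraph. Lemma 2b gives
$$2\le\kappa(G',\bar E)\le\kappa(D+\epsilon A,\bar E-v)$$
for all diagonal $D$ and all $\epsilon$. By Lemma 3, $G-v$ is strongly connected. By (4) and (F1), so is $G'-v$.

*Step 3 (No node is removable).* Call $z$ *removable* if $G-z$ is strongly connected and $\bar G-z$ is connected. Suppose $z$ is removable. By (4) and induction, $G-z$ and $G'-z$ are the same digraph $\Gamma$, and $\kappa(\Gamma,\bar E_\Gamma)=2$. Thus every pair of $E\triangle E'$ involves $z$.

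Suppose a pair involving $z$ lies in $\bar E\cap\bar E'$. Then Lemma 2a and (F3), applied to both digraphs, give $E=E'$. Hence every pair involving $z$ is an edge of $G$ or of $G'$. In particular, $z$ belongs to a pair of $E\cap\bar E'$ and to a pair of $E'\cap\bar E$.

Let $x\to z\to y$ be a path in either digraph, with $x\ne y$. Lemma 2b with $b=te_x$ and $c=e_y$, for arbitrary $t$, gives $\Gamma+(x,y)\preceq\Gamma$. The reverse relation is trivial. So by induction $(x,y)$ is an edge of $\Gamma$.

Now suppose some $x\neq z$ is unmarked. Then $(x,z)$ and $(z,x)$ are edges of both digraphs. For every other node $y$, the path $x\to z\to y$ lies in one of the digraphs, and so does $y\to z\to x$. Hence $x$ is isolated in $\bar G$, which is impossible. So all nodes are marked.

The connected graph $\bar G$ has a node $z'\neq z$ that is not a cut node. By Step 2, $z'$ is removable. Then every pair of $E\triangle E'$ involves both $z$ and $z'$, so only two nodes are marked. This contradicts $N\ge3$.

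*Step 4 (Conclusion).* By Steps 2 and 3, every marked node is a cut node of $\bar G$. Let $a,b$ be the ends of a pair of $E\triangle E'$. Let $Y_a$ be a component of $\bar G-a$ that avoids $b$, and let $Y_b$ be a component of $\bar G-b$ that avoids $a$. These sets are disjoint, because every node of $Y_a$ is linked to $a$ in $\bar G-b$.

Choose $x\in Y_a$ farthest from $a$ in $\bar G$, and $y\in Y_b$ farthest from $b$. Neither is a cut node. By Step 3, $G-x$ is not strongly connected, so $\bar G-x$ has a spanning complete bipartite subgraph. Since $b$ separates $a$ from $y$ in $\bar G-x$, one side of this subgraph is $\{b\}$. Thus $b$ is adjacent in $\bar G$ to every other node except $x$, and $Y_a=\{x\}$. Likewise, $a$ is adjacent to every other node except $y$, and $Y_b=\{y\}$.

It follows that $a$ and $b$ are the only cut nodes of $\bar G$, hence the only marked nodes. In both digraphs, $x$ is linked in both directions to every other node except $a$, and $y$ to every other node except $b$. Every node set containing $x$ and $y$ therefore induces a strongly connected subgraph of each.

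Order the nodes as $x,y,a,b,\dots$. From the third on, each node shares a pair of $\bar E\cap\bar E'$ with an earlier one: $a$ with $x$, $b$ with $y$, and the others with $a$. Now (F2) with $s=2$ and (F3), applied to both digraphs, give $E=E'$. This contradiction completes the proof. ∎

### C. Proof of Theorem 1

Let $S$ be generic. Let $X$ be any sparsest nonscalar matrix commuting with $S$, and let $G'$ be its digraph. Then $|E'|\le|E|$. Also $E'\ne\emptyset$, because a diagonal matrix commuting with $S$ is scalar.

We have $\kappa(S,\bar E')=2$, since otherwise one more entry could be cancelled. After an affine change, $X_{11}=0$ and one off-diagonal entry of $X$ equals $1$. This normalization singles out $X$ in $K(S,\bar E')$, so $X$ has entries in $\mathbb K$. By Lemma 1, its eigenvalues are distinct. Hence $X$ and $S$ commute with the same matrices, and Proposition 1 gives
$$K(X,\bar E)=\operatorname{span}(I,S).$$

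Normalize $S$ in the same way. The result is the unique solution of a linear system whose coefficients are rational in the entries of $X$. It has $|E|+N-2$ algebraically independent entries. But $X$ has only $|E'|+N-2$ entries not fixed at $0$ or $1$. Comparing transcendence degrees, $|E'|=|E|$ and those entries are algebraically independent.

A suitable affine change of $X$ is therefore generic in $\mathcal M(G')$. It commutes with $S$, so $G'\preceq G$. Since also $G\preceq G'$, Proposition 1 gives $G'=G$ and $X\in\operatorname{span}(I,S)$.

We have shown that $\kappa(G,\bar E)=2$, and that $\kappa(G,F)=1$ for every other $F$ of size $|\bar E|$. The conclusion of the theorem thus holds for every shift with distinct eigenvalues that attains all these minima. Such shifts form a nonempty Zariski open set, which is invariant under $S\mapsto D^{-1}(tI-S)D$ for invertible diagonal $D$.

This open set contains a matrix whose free entries are all positive. Taking $t$ to be its Perron eigenvalue and the diagonal of $D$ to be its Perron vector produces a Laplacian. So the Laplacians outside the open set lie in a proper algebraic subset of the space of Laplacians. ∎

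### D. Proof of Theorem 2

Almost every pair of inputs can be written as $C_{x,1}=RR^\top$ and $C_{x,2}=R\Theta R^\top$, where $\Theta$ is diagonal with distinct entries. If $H'$ reproduces both outputs, then $R^{-1}H^{-1}H'R$ is orthogonal and commutes with $\Theta$. Hence
$$H'=HR\operatorname{diag}(\sigma)R^{-1},\qquad\sigma\in\{\pm1\}^N.$$

Fix a nonconstant $\sigma$ and a set $F$ of size $|\bar E|$. We claim that $\kappa(H',F)=1$ for almost every real $R$. The condition is Zariski open, so one complex $R$ satisfying it is enough. Put $\eta_a=h(\lambda_a)$, and note that the numbers $\sigma_a\eta_a$ are distinct.

If $F\neq\bar E$, take $R=V$. Then $H'$ and $S$ commute with the same matrices, and Theorem 1 gives the claim.

Let $F=\bar E$. Since $\bar G$ is connected, $|\bar E|\ge N-1$, whereas the rank in (3) is $N-2$. So some nonzero linear combination $\zeta$ of the entries in $\bar E$ vanishes on every $P_a$. The matrices $v_aw_b^\top$ form a basis, so $\zeta(v_aw_b^\top)\ne0$ for some $a\neq b$. Order the eigenvalues so that $\sigma_a\ne\sigma_b$, and take $R=V(I+e_ae_b^\top)$. Then
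$$H'=\sum_c\sigma_c\eta_cP_c+\eta_a(\sigma_b-\sigma_a)v_aw_b^\top.$$
The matrices commuting with $H'$ are
$$X=\sum_c\mu_cP_c+s(\mu_a-\mu_b)v_aw_b^\top,$$
where $s\neq0$ is a constant. If $X$ vanishes on $\bar E$, then $\zeta(X)=0$, so $\mu_a=\mu_b$. Thus $X$ commutes with $S$ and lies in $\operatorname{span}(I,S)$. Having a repeated eigenvalue, it is scalar. This proves the claim.

There are finitely many pairs $(\sigma,F)$. The map $(R,\Theta)\mapsto(C_{x,1},C_{x,2})$ is smooth between spaces of equal dimension, so it sends null sets to null sets. For almost every pair of inputs, no candidate with nonconstant $\sigma$ therefore commutes with a nonscalar matrix having at most $|E|$ edges. In particular, no such candidate is scalar or equals $h'(S')$. So $h'(S')=\pm H$, and Theorem 1 determines $S'$. ∎

### E. Proof of Proposition 2

Consider the pairs $(S,h)$ with distinct eigenvalues and invertible $H$. On this set $\dim\mathcal W\le n_0$, so i) is a Zariski open condition. Where i) holds, ii) and iii) are Zariski open as well: ii) says that $\mathcal W$ meets a closed cone only at zero, and iii) excludes finitely many matrices. All three conditions are defined over $\mathbb Q$. It thus suffices to find one complex point satisfying i) and ii), and one satisfying i) and iii).

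Fix a generic $S$ and put
$$\delta=\Delta+1,\qquad r=\delta+4,\qquad k=r\delta.$$
Split the eigenvalue indices into
$$B=\{1,\dots,r\},\quad T=\{r+1,\dots,r+k\},\quad J=\{r+k+1,\dots,N\},$$
and let $A=T\cup J$. Since $\delta\ge2$ and $N\ge30\delta^2$,
$$r\ge6,\qquad |J|\ge k+2\ge\max(6,2\delta),\qquad r(N-r)>\delta N.$$
For an index set $Y$, let $V_Y$ and $W_Y$ have columns $v_a$ and $w_a$ for $a\in Y$, and let $U_Y$ be the range of $V_Y$. We abbreviate $U_{\{1,\dots,m\}}$ to $U_m$. The *spectral entries* of a matrix $X$ are $\hat X_{ab}=w_a^\top Xv_b$.

*Step 1 (A short flag of invariant subspaces determines the shift).* We show that
$$X\in\mathcal M(G),\ \ XU_m\subseteq U_m\text{ for }r\le m\le r+k\quad\Longrightarrow\quad X\in\operatorname{span}(I,S). \tag{5}$$
Each row and column of $X\in\mathcal M(G)$ has at most $\delta$ nonzero entries. By Lemma 1, $X=0$ if it annihilates $\delta$ right eigenvectors or $\delta$ left eigenvectors of $S$.

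Let $\mathcal L_q$ consist of the $X\in\mathcal M(G)$ that have $w_1,\dots,w_q$ as left eigenvectors. An element of $\mathcal L_\delta$ is determined by the $\delta$ corresponding eigenvalues, so $\dim\mathcal L_\delta\le\delta$. Hence $\mathcal L_q=\mathcal L_{q+1}$ for some $q<2\delta$. By symmetry, every $w_a$ is then a left eigenvector of every element of $\mathcal L_q$. So $\mathcal L_q=\operatorname{span}(I,S)$ by Theorem 1. By symmetry again, an element of $\mathcal M(G)$ sharing any $2\delta$ left eigenvectors with $S$ lies in $\operatorname{span}(I,S)$.

Let $\mathcal K_j$ consist of the $X\in\mathcal M(G)$ that preserve $U_r,\dots,U_j$. If $X\in\mathcal K_r$, then $XV_B=V_BZ$ for some square matrix $Z$. If the first $r$ rows of $X$ vanish, then $Z=0$ by Lemma 1, and so $X=0$. Therefore
$$\dim\mathcal K_r\le r\delta=k. \tag{6}$$
Hence $\mathcal K_j=\mathcal K_{j+1}$ for some $j<r+k$. By symmetry, each $X\in\mathcal K_j$ satisfies $Xv_c\in U_j+\mathbb Cv_c$ for all $c>j$. Then every $w_c$ with $c>j$ is a left eigenvector of $X$. There are at least $2\delta$ of them, which proves (5).

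*Step 2 (A limit of tangent spaces).* Put $\eta_a=h(\lambda_a)$, and let $\mathcal A$ be the span of the $P_a$. Varying $h$ contributes $\mathcal A$ to $\mathcal W$. Varying $S$ in the direction $X\in\mathcal M(G)$ contributes a matrix with off-diagonal spectral entries
$$\frac{\eta_b/\eta_a-1}{\lambda_b-\lambda_a}\,\hat X_{ab}. \tag{7}$$

Choose $h$ so that $\eta_a=t^{\omega_a}$. Here $\omega_a=2k+1$ on $B$, the values on $T$ are $k,k-1,\dots,1$ in order, and $\omega_a=0$ on $J$. Give position $(a,b)$ the weight $\omega_b-\omega_a$. By (5), every $X\in\mathcal M(G)$ outside $\operatorname{span}(I,S)$ has a nonzero spectral entry of positive weight.

By Gaussian elimination, choose a basis of $\mathcal M(G)$ modulo $\operatorname{span}(I,S)$ whose parts of highest weight are linearly independent. Divide each matrix (7) by its highest power of $t$, and let $t\to\infty$. The limits are independent modulo $\mathcal A$. So i) holds for large $t$, and $\mathcal W$ converges to an $n_0$-dimensional space
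$$\mathcal W_0=\mathcal A\oplus\mathcal W_1\oplus\mathcal W_2.$$
The space $\mathcal W_1$ collects the weights $1,\dots,k$. Its spectral entries lie in positions $(a,b)$ with $b\in T$ and $a>b$, and $\dim\mathcal W_1\le k$ by (6). The space $\mathcal W_2$ collects the larger weights. Its spectral entries lie in $A\times B$, and $\dim\mathcal W_2\le\delta N$.

This already gives iii). A sign matrix $Q\ne\pm I$ does not commute with $S$, so by symmetry $w_1^\top Qv_2\neq0$. The limit of $t^{-2k-1}QH$ is $Q\sum_{b\in B}P_b$, whose $(1,2)$ spectral entry is therefore nonzero. This limit is not in $\mathcal W_0$, so $QH\notin\mathcal W$ for large $t$.

For ii), we may replace $S$ by $D^{1/2}SD^{-1/2}$ with $D$ diagonal and invertible. By openness, it suffices to find $D$ such that, for every $i$,
$$X\in\mathcal W_0,\quad\operatorname{rank}[DX+X^\top D,\ e_i]\le2\quad\Longrightarrow\quad X=0. \tag{8}$$

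*Step 3 (Three rows of $V$ with no quadratic relation).* We find three nodes whose rows of $V$, restricted to any six columns, have six linearly independent pairwise entrywise products, squares included.

First, $G$ contains a path $u_3\to u_2\to u_1\to u_0$ and a six-node out-tree rooted at $u_0$ that avoids $u_1,u_2,u_3$. To see this, let $\Delta_+$ be the largest out-degree.

- If $\Delta_+\ge8$, let $u_0$ attain it. Since $N>1+\Delta+\Delta^2$, some shortest path of length three ends at $u_0$. At least five out-neighbors of $u_0$ lie off that path.
- If $\Delta_+\le7$, take a spanning out-tree. If all subtrees rooted at depth three had at most five nodes, then $N\le1+\Delta_++\Delta_+^2+5\Delta_+^3<30(\Delta_++1)^2$. So some such subtree has at least six nodes, and we take its root as $u_0$.

Give the edges of the path and the tree weight $1$. Give the six tree nodes distinct positive self-weights, and set all other entries to zero. Each of these self-weights $\lambda$ is a simple eigenvalue. The entries of its eigenvector at $(u_0,u_1,u_3)$ are a nonzero multiple of $(1,\lambda^{-1},\lambda^{-3})$.

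The pairwise products are powers of $\lambda^{-1}$ with exponents $0,1,2,3,4,6$. They form a generalized Vandermonde matrix at distinct positive points, which is nonsingular. This persists at nearby generic shifts. Any two generic shifts are related by a field isomorphism, so it holds for six columns of our $V$. By symmetry it holds for any six.

*Step 4 (Choice of $D$).* Let $\perp$ refer to the bilinear form $z^\top Dz'$. We show that each of the following conditions holds on a nonempty Zariski open set of diagonal matrices. They then hold simultaneously for some invertible $D$.

**(D1)** Let $\Gamma=V_J^\top DV_J$ and $p_i=V_J^\top e_i$. If
$$\operatorname{rank}[\operatorname{diag}(x)\Gamma+\Gamma\operatorname{diag}(x),\ p_i]\le2$$
for some $i$, then $x=0$. The same holds with $W_B$ and $D^{-1}$ in place of $V_J$ and $D$.

The condition is open, and we check it when $D$ is the indicator of the three nodes of Step 3. Let $\mathcal P$ be the span of their vectors $p_u$. Let $\rho$ be the rank of the map $p\mapsto x\circ p$ from $\mathcal P$ to $\mathbb C^J/\mathcal P$. In a basis extending these three vectors, $\operatorname{diag}(x)\Gamma+\Gamma\operatorname{diag}(x)$ has a zero lower right block and two off-diagonal blocks of rank $\rho$. Its rank is at least $2\rho$, so $\rho\le1$.

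Hence there are independent $p,p'\in\mathcal P$ such that $q=x\circ p$ and $q'=x\circ p'$ lie in $\mathcal P$. By Step 3, the relation $q\circ p'=q'\circ p$ is an identity between products of linear forms in three variables. So $q=cp$ and $q'=cp'$ for a scalar $c$. By Lemma 1, $p$ and $p'$ have at most one common zero. Thus $x=c\mathbf 1+se_a$ for some scalar $s$ and index $a$.

Deleting row and column $a$ from $\operatorname{diag}(x)\Gamma+\Gamma\operatorname{diag}(x)$ leaves $2c$ times a matrix of rank three, so $c=0$. The matrix then equals $s(e_ag^\top+ge_a^\top)$, where $g=\Gamma e_a$ is a combination of the three vectors $p_u$ with nonzero coefficients. By Lemma 1, $g$ and $p_i$ are independent even after coordinate $a$ is deleted. So $e_a,g,p_i$ are independent, which forces $s=0$. The statement for $W_B$ follows by reversing all edges.

**(D2)** $U_A\cap U_A^\perp=0$. Also, for every $a\in T$ and every $i$, the space $\operatorname{span}(e_i,v_a)+\mathcal W_1v_a$ meets $U_J^\perp$ only at zero.

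Let $Z$ have $m\le|Y|$ independent columns, and let $D$ indicate $m$ independent rows of $Z$. By Lemma 1, $V_Y^\top DZ$ has rank $m$. So the range of $Z$ meets $U_Y^\perp$ trivially on a nonempty open set. Apply this with $Y=A$ and with $Y=J$, using $k+2\le|J|$.

**(D3)** Let $\Pi$ be the projector onto $U_A$ along $U_A^\perp$. Then $\Pi e_ie_i^\top(I-\Pi)\notin\mathcal W_2$ for every $i$.

This matrix is a rational function of $D$. It takes values in the space of matrices whose spectral entries lie in $A\times B$. That space has dimension $r(N-r)>\dim\mathcal W_2$, so it suffices to show that the values span it.

Let $R$ be a set of $|A|+1$ nodes containing $i$. Let $\xi\ne0$ be supported on $R$ and satisfy $\xi^\top V_A=0$. By Lemma 1, its entries on $R$ are nonzero. Take $D$ supported on $R$, and put $y=D_R^{-1}\xi_R/(\xi_R^\top D_R^{-1}\xi_R)$. Then $((I-\Pi)z)_R=(\xi^\top z)\,y$ for all $z$. Hence
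$$e_i^\top(I-\Pi)=y_i\,\xi^\top,\qquad(\Pi e_i)_R=e_i-\xi_iy.$$
As $D_R$ varies, $y$ fills a dense subset of $\{y:\xi_R^\top y=1\}$, so $\Pi e_i$ fills a dense subset of $U_A$. Fixing $|A|$ nodes of $R$, including $i$, and varying the last one gives $r$ independent vectors $\xi$. They span the annihilator of $U_A$, which proves the spanning claim.

*Step 5 (Proof of (8)).* Let $X$ satisfy the hypothesis of (8). Put $x_a=\hat X_{aa}$ and $\psi(z)=z^\top DXz$. The rank condition says that $\psi$ is a quadratic form in $z_i$ and one other linear form. So either $\psi=0$, or $\psi=\ell\ell'$ for nonzero linear forms such that $\ell,\ell',z_i$ are linearly dependent.

The shape of $\mathcal W_0$ gives $Xv_c=x_cv_c$ for $c\in J$, and $w_b^\top X=x_bw_b^\top$ for $b\in B$. Restrict $\psi$ to $U_J$ and to $U_A^\perp$, which is the range of $D^{-1}W_B$. These restrictions have exactly the form considered in (D1). Hence $x_a=0$ for $a\in J\cup B$, and $\psi$ vanishes on both subspaces.

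If $\psi\neq0$, one factor, say $\ell$, vanishes on $U_J$. The form $z_i$ does not, so $\ell'=\gamma z_i+\gamma'\ell$ for some scalars $\gamma,\gamma'$. Polarizing $\psi$ at $v_c$ and $v_a$, for $c\in J$ and $a\in T$, gives
$$v_c^\top DXv_a=\gamma\,\ell(v_a)\,v_c^\top e_i.$$
If $\psi=0$, the same equation holds with right side zero. In both cases, $Xv_a$ minus a multiple of $e_i$ lies in $U_J^\perp$. By (D2), $Xv_a$ is a multiple of $e_i$. But $Xv_a\in U_A$, and $e_i\notin U_A$ by Lemma 1. So $Xv_a=0$ for all $a\in T$.

It follows that $X\in\mathcal W_2$, and so $X=\Pi X(I-\Pi)$. A matrix of this form is determined by its quadratic form $\psi$. Suppose $X\ne0$, so that $\psi\neq0$. Since $\psi$ vanishes on the complementary spaces $U_A$ and $U_A^\perp$, its two factors vanish on one space each. They are therefore independent, and $z_i$ lies in their span.

The decomposition
$$z_i=e_i^\top\Pi z+e_i^\top(I-\Pi)z$$
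is the only way to write $z_i$ as the sum of a form vanishing on $U_A^\perp$ and a form vanishing on $U_A$. Both terms are nonzero by (D3). So $\psi$ is a nonzero multiple of their product. Since $\Pi$ is self-adjoint for $D$, the matrix $X$ is a nonzero multiple of $\Pi e_ie_i^\top(I-\Pi)$. This contradicts (D3) and proves (8). ∎
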